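# Long Runs and the Likelihood Ratio of Redundant Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fukumizu showed that the maximized likelihood ratio of a three-layer perceptron with two redundant hidden units is at least of order $\log n$, and exactly of this order under Gaussian noise. His lower bound rests on a Gaussian approximation in growing dimension. We prove it by looking instead for one run of consecutive observations that all favor the same shift of the output. The proof needs no Taylor expansion and no central limit theorem, and it gives probability tending to one where the original statement gives a positive probability. We also give short proofs of the matching upper bound, of the divergence criterion for locally conic models, and of the divergence with one redundant unit.

**Keywords:** Neural network, Likelihood ratio, Unidentifiability, Locally conic model, Longest run

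## 1 Introduction

Hidden units that are not needed for the true function are free to fit the noise. Two such units can form the function

$$w_a(x)=\tfrac12\{\tanh(a(x-t))-\tanh(a(x-t'))\},\qquad t<t', \tag{1}$$

which tends to $1$ on $(t,t')$ and to $0$ outside $[t,t']$ as $a\to\infty$. Suppose, for example, that the outputs are $n$ fair coin tosses, listed in increasing order of the input. The list contains a run of about $\log_2 n$ ones. A large multiple of (1), placed over this run, raises the probability of each of its members from $1/2$ to nearly $1$ and leaves the other observations alone. The log likelihood gains about $\log n$.

This paper shows that the example contains a proof of the main result of Fukumizu ([5], Theorem 4; see also [6]): the $\log n$ lower bound for an arbitrary true network and a general noise model. Together with an upper bound ([5], Theorem 5), this determines the exact order under Gaussian noise. The two bounds are Theorems 3 and 4 below, and their proofs can be read directly after Section 2. We also reprove the two divergence theorems of [5], as Theorems 1 and 2. No result of [5] or [6] is used.

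## 2 Regression Models and Regularity Conditions

For a family of densities $p(z;\theta)$ and an i.i.d. sample $Z_1,\dots,Z_n$ from a member $p_0$, put

$$L_n(\theta)=\sum_{i=1}^n\log\frac{p(Z_i;\theta)}{p_0(Z_i)},\qquad \Lambda_n=\sup_\theta L_n(\theta). \tag{2}$$

If $\Lambda_n$ is not measurable, our probability bounds refer to outer probability. The norm of $L^2(p_0)$ is written $\|\cdot\|$.

In regression, $z=(x,y)$ and $p(x,y;\theta)=r(y|\varphi(x;\theta))q(x)$. Here $q$ is any probability density on $\mathbb R^D$. The noise model $r(y|s)$, $s\in\mathbb R$, is the density of a law $P_s$ with respect to a fixed $\sigma$-finite measure. The three-layer perceptron with $H$ hidden units is

$$\varphi(x;\theta)=\sum_{j=1}^H b_j\tanh(a_j^Tx+c_j)+d. \tag{3}$$

The true function $\varphi_0$ has the same form with $K$ hidden units, so its values lie in a compact interval $J$. We write $x^{(1)}$ for the first coordinate of $x$.

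The statements in [5] assume regularity of $r$ and $q$ without listing the conditions. We need nothing further on $q$, and one of the following on $r$.

- **(A)** For each $y$, $r(y|s)$ is positive and continuous in $s$. Distinct values of $s$ give distinct laws $P_s$.
- **(B)** For each $y$, $\sqrt{r(y|s)}$ is continuously differentiable in $s$. The Fisher information $I(s)$ is finite, positive and continuous.

Condition (B) is a standard first-order condition of likelihood theory, while (A) involves no derivatives. Both hold for the two noise models named in [5]: the Gaussian model $P_s=N(s,\sigma^2)$, and the binary model $r(y|s)=e^{ys}/(1+e^s)$, $y\in\{0,1\}$.

When working under (B) we use the following textbook fact ([12], Lemma 7.6 and Theorem 7.2). Let $p_\beta$ be a one-parameter family such that $\sqrt{p_\beta(z)}$ is continuously differentiable in $\beta$ for every $z$, with finite and continuous Fisher information. Then the score $v$ at $\beta=0$ has mean zero and, for each fixed $h$,

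$$L_n(h/\sqrt n)=hU_n(v)-\tfrac12h^2\|v\|^2+o_p(1),\qquad U_n(v)=\frac1{\sqrt n}\sum_{i=1}^n v(Z_i). \tag{4}$$

## 3 Divergence in a Locally Conic Model

A locally conic model ([2], [5]) is made up of one-dimensional submodels $p(z;\alpha,\beta)$, indexed by $\alpha$, which pass through $p_0$ at $\beta=0$ with scores $v_\alpha$ of norm one. The set $C=\{v_\alpha\}$ is the basis of the tangent cone. We use only the fact that the model contains these submodels.

In [5], each submodel is assumed to satisfy the regularity conditions of asymptotic normality. These give $Ev_\alpha=0$ and $\sup_\beta L_n(\alpha,\beta)=\frac12U_n(v_\alpha)^2+o_p(1)$. Since $u^2/2\ge|u|-1/2$, they imply that for each fixed $\alpha$

$$Ev_\alpha=0,\qquad \Lambda_n\ge|U_n(v_\alpha)|-\tfrac12-o_p(1). \tag{5}$$

Eq. (4) with $h=\pm1$ also gives this inequality.

Following Hartigan ([10]), Fukumizu obtains divergence from many almost uncorrelated elements of $C$. We keep their reduction to finitely many scores, but no estimate of correlations is needed. It suffices that each score stays away from the span of the preceding ones. The underlying fact, that a bounded Gaussian process has a totally bounded index set, is classical ([3]). For related conditions on score sets in mixture models, see [1] and [13].

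**Theorem 1** (cf. [5], Theorem 1)**.** *Assume (5) for each $\alpha$. If $C$ is not totally bounded in $L^2(p_0)$, then for every $M>0$*

$$\lim_{n\to\infty}\mathrm{Prob}(\Lambda_n\le M)=0. \tag{6}$$

*In particular, (6) holds if $C$, or its closure, contains a sequence tending to zero in probability.*

*Proof.* There is $\eta>0$ such that no finite-dimensional subspace is within distance $\eta$ of every point of $C$. Otherwise $C$ would lie arbitrarily close to the compact unit balls of such subspaces, and would be totally bounded. We can therefore choose $v_1,v_2,\ldots\in C$, each at distance more than $\eta$ from the span of its predecessors.

For fixed $m$, the vector $(U_n(v_j))_{j\le m}$ converges in law to a centered Gaussian vector $(G_j)_{j\le m}$ with covariances $E[v_iv_j]$. Given $G_1,\dots,G_{j-1}$, the variable $G_j$ is normal, and its standard deviation is the distance just mentioned. Whatever its conditional mean, the event $|G_j|>M+1$ thus has conditional probability at least $\kappa=\mathrm{Prob}(N(0,\eta^2)>M+1)>0$. By (5),

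$$\limsup_{n\to\infty}\mathrm{Prob}(\Lambda_n\le M)\le\mathrm{Prob}\Big(\max_{j\le m}|G_j|\le M+1\Big)\le(1-\kappa)^m.$$

Letting $m\to\infty$ proves (6).

For the last assertion, a sequence of unit vectors tending to zero in probability has no $L^2$-convergent subsequence, since the limit would be zero and have norm one. So the closure of $C$ is not compact, and $C$ is not totally bounded. $\square$

## 4 Order of Overfitting in Three-Layer Perceptrons

We begin with one redundant unit. Since Theorem 1 needs only a collection of submodels, the network does not have to be reparameterized.

**Theorem 2** (cf. [5], Theorem 3)**.** *For the model (3), assume $K\le H-1$ and (B). Then (6) holds for every $M>0$.*

*Proof.* For $w(x)=\frac12\{1+\tanh(a(x^{(1)}-t))\}$, the functions $\varphi_0+\beta w$ belong to the model. This submodel has Fisher information $E[I(\varphi_0(X)+\beta w(X))\,w(X)^2]$, which is finite, positive and continuous in $\beta$, so (4) applies. Its score is $Sw$, where $S(x,y)=\partial_s\log r(y|s)|_{s=\varphi_0(x)}$. After rescaling $\beta$, (5) holds for the set $C$ of all the functions $Sw/\|Sw\|$.

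Let $\chi_t$ be the indicator of $\{x^{(1)}>t\}$. By dominated convergence as $a\to\infty$, the closure of $C$ contains $S\chi_t/\|S\chi_t\|$ whenever $E\chi_t>0$. As $X^{(1)}$ has no atoms, we can choose $t$ so that $E\chi_t=1/2,1/3,\dots$. The resulting sequence tends to zero in probability, and Theorem 1 applies. $\square$

We now turn to the lower bound with two redundant units. Hagiwara, Kuno and Usui ([9]; see also [8]) obtained the order $\log n$ for Gaussian noise and $\varphi_0\equiv0$. The idea of sharpening units until they isolate sample points belongs to that line of work. For Gaussian noise it is enough to fit the single largest residual. This fails in general: under binary noise, one observation contributes only a bounded amount to $L_n$.

Fukumizu handles general noise with the functions (1), which we take from him. He places them on $n^\gamma$ disjoint intervals and approximates the joint law of the $n^\gamma$ score statistics by a Gaussian law. We place one of them on a run, found by the classical blocking argument for head runs (see Erdős and Rényi [4]). The following lemma provides the coin.

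**Lemma 1.** *Under (A) or (B), there are $b>0$ and $0<\varepsilon<1$ such that*

$$P_s\{r(Y|s+b)>e^{\varepsilon}r(Y|s)\}>\varepsilon\qquad\text{for all }s\in J. \tag{7}$$

*Proof.* Under (A), take $b=1$. Of two positive densities with different laws, each exceeds the other on a set of positive measure. Hence

$$P_s\{r(Y|s+b)>r(Y|s)\}>0\qquad\text{for all }s\in J. \tag{8}$$

By Fatou's lemma, $P_s\{g(Y,s)>0\}$ is lower semicontinuous in $s$ whenever $g(y,s)$ is continuous in $s$. So the set of $s$ satisfying the inequality in (7) is open. These sets increase as $\varepsilon\downarrow0$, and they cover $J$ by (8). By compactness, one of them contains $J$.

Under (B), only the choice of $b$ in (8) changes. Put $\rho(y,s)=\partial_s\sqrt{r(y|s)}$. The score has mean zero and positive variance, so $P_s\{\rho(Y,s)>0\}>0$. The sets

$$\Big\{s: P_s\big\{\min_{0\le u\le b}\rho(Y,s+u)>0\big\}>0\Big\}$$

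therefore cover $J$. They are open and increase as $b\downarrow0$, so one of them contains $J$. For this $b$, (8) holds. $\square$

**Theorem 3** (cf. [5], Theorem 4)**.** *For the model (3), assume $K\le H-2$ and either (A) or (B). Then there is $\delta>0$ such that, for all large $n$,*

$$\mathrm{Prob}(\Lambda_n\ge\delta\log n)\ge1-\exp(-n^{1/3}). \tag{9}$$

*Proof.* With $b$ and $\varepsilon$ from Lemma 1, put

$$k=\Big\lceil\frac{\log n}{2\log(1/\varepsilon)}\Big\rceil,\qquad \delta=\frac{\varepsilon}{2\log(1/\varepsilon)}.$$

Then $\varepsilon^k\ge\varepsilon n^{-1/2}$ and $k\varepsilon\ge\delta\log n$.

Condition on $X_1,\dots,X_n$, whose first coordinates are almost surely distinct. Call observation $i$ *good* if

$$g_i:=\log\frac{r(Y_i|\varphi_0(X_i)+b)}{r(Y_i|\varphi_0(X_i))}>\varepsilon.$$

These events are conditionally independent, each with probability greater than $\varepsilon$. Sort the observations by $X_i^{(1)}$ and form $\lfloor n/k\rfloor$ disjoint blocks of $k$ consecutive ones. The probability that no block is entirely good is at most

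$$(1-\varepsilon^k)^{\lfloor n/k\rfloor}\le\exp\big(-\varepsilon n^{-1/2}\lfloor n/k\rfloor\big).$$

This bound does not depend on the inputs, and is below $\exp(-n^{1/3})$ for large $n$.

Suppose that a block $B$ is entirely good. Choose $t<t'$, different from all the $X_i^{(1)}$, so that $t<X_i^{(1)}<t'$ exactly when $i\in B$. The function $\varphi_0(x)+b\,w_a(x^{(1)})$ uses $K+2\le H$ hidden units, so it equals $\varphi(x;\theta_a)$ for some $\theta_a$. As $a\to\infty$ with the sample fixed, $w_a(X_i^{(1)})$ tends to $1$ for $i\in B$ and to $0$ otherwise. By the continuity of $r$ in $s$,

$$\Lambda_n\ge\lim_{a\to\infty}L_n(\theta_a)=\sum_{i\in B}g_i>k\varepsilon\ge\delta\log n.\qquad\square$$

*Remark.* Theorem 4 of [5] asserts only that the probability in (9) has a positive lower limit. That paper also works with a dense subset of the parameter space. Since the likelihood is continuous in $\theta$, this restriction does not change $\Lambda_n$.

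For the upper bound, let $\mathcal F=\{\varphi(\cdot\,;\theta)\}$ be any family of real functions. Its VC dimension $V$ is that of the subgraphs $\{(x,t):t\le\varphi(x;\theta)\}$. Sauer's lemma ([11]) says that a class of sets of VC dimension $V$ cuts out at most $(N+1)^V$ subsets from $N$ points.

We follow the plan of [5], which is to truncate and then pass to a finite family. A fixed grid provides the finite family. The standard observation that a ratio of likelihoods has mean one replaces the Gaussian tail computation.

**Theorem 4** (cf. [5], Theorem 5)**.** *Let $\mathcal F$ have VC dimension $V<\infty$, let $\varphi_0\in\mathcal F$ be bounded, and let $P_s=N(s,\sigma^2)$. Then, for every $n$,*

$$\mathrm{Prob}\Big(\Lambda_n>(4V+2)\log n+V\log4+\frac2{\sigma^2}\Big)\le\frac{1+E|Y_1|^3}{n^2}. \tag{10}$$

*In particular, $\Lambda_n=O_p(\log n)$.*

*Proof.* Let $T$ be the set of multiples of $n^{-2}$ in $[-n,n]$. Clip each value $\varphi(X_i;\theta)$ to $[-n,n]$ and round it down to $T$, obtaining a vector $u(\theta)\in T^n$. This vector is determined by which of the points $(X_i,t)$, $t\in T$, lie in the subgraph. Given the inputs, it therefore takes at most $(n|T|+1)^V\le(4n^4)^V$ values.

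For a vector $u$, put

$$\ell(u)=\sum_{i=1}^n\log\frac{r(Y_i|u_i)}{r(Y_i|\varphi_0(X_i))}.$$

Given the inputs, $e^{\ell(u)}$ has mean one. Markov's inequality and the union bound show that, outside an event of probability at most $n^{-2}$,

$$\max_\theta\ell(u(\theta))\le\log\{n^2(4n^4)^V\}. \tag{11}$$

Outside another event, of probability at most $n\cdot E|Y_1|^3/n^3$, all the $Y_i$ lie in $[-n,n]$. Clipping then does not increase any squared residual. Rounding increases each by at most $4n\cdot n^{-2}$, because $s\mapsto(Y_i-s)^2$ is $4n$-Lipschitz on $[-n,n]$. Hence $L_n(\theta)\le\ell(u(\theta))+2/\sigma^2$ for all $\theta$. With (11), this proves (10). Finally, $E|Y_1|^3<\infty$ because $\varphi_0$ is bounded. $\square$

To apply Theorem 4 to perceptrons, one needs, as in [5], that they satisfy its hypothesis $V<\infty$. Karpinski and Macintyre ([14]) proved that a fixed feedforward architecture with logistic hidden units and a linear threshold output has finite VC dimension. Since $\tanh u=2/(1+e^{-2u})-1$, the subgraphs of (3) are computed by such an architecture with input $(x,t)$. The failure probabilities in (9) and (10) are summable, so the Borel–Cantelli lemma gives the exact order.

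**Corollary.** *For the model (3) with $K\le H-2$ and Gaussian noise, with probability one,*

$$0<\delta\le\liminf_{n\to\infty}\frac{\Lambda_n}{\log n}\le\limsup_{n\to\infty}\frac{\Lambda_n}{\log n}\le4V+2. \tag{12}$$

*Remark.* Eq. (12) also holds for binary noise. There $\log r(y|s)$ is $1$-Lipschitz in $s$, and clipping $s$ to $[-n,n]$ lowers it by at most $e^{-n}$. Thus $L_n(\theta)\le\ell(u(\theta))+n(n^{-2}+e^{-n})$ for all $\theta$, and (11) is unchanged. For earlier work on upper bounds in regression, see [7].

## 5 Discussion

The only earlier proof of the $\log n$ lower bound for general noise that we know is Fukumizu's ([5], [6]). It perturbs the true function slightly over many observations. It must therefore control a quadratic expansion of the likelihood and a Gaussian approximation simultaneously over $n^\gamma$ submodels, and then transfer the result from indicators to networks.

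The proof of Theorem 3 perturbs the true function by a fixed amount over only $O(\log n)$ observations. On so short a block one can afford to require that every observation be favorable, and the probability of this is a product. The passage from indicators to networks takes place after the sample is fixed, so it is a limit of a finite sum and needs no error estimate.

Two properties of the network enter this proof: $\varphi_0$ is bounded, and adding a multiple of the indicator of an interval to $\varphi_0$ gives a limit of the model at the sample points. Any regression model with these properties obeys (9). The freedom to let $a\to\infty$ is essential to the argument, in agreement with the explanation of overfitting by large weights in [5]. We have not tried to optimize the constants in (12).
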